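# Chain Logic with Synchronization over Strong Tree Iterations: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spelten, Thomas and Winter proved that if the theory of a structure $\mathcal M$ in a logic $\mathcal L$ is decidable, then so is the chain theory of its weak tree iteration, with the equal level relation and with $\mathcal L$ on siblings. We determine exactly when this transfer holds for the strong (Muchnik) iteration, and for every iteration whose sibling relations depend $\mathcal L$-definably on a fixed number of preceding letters. Here $\mathcal L$ is any extension of first-order logic that is effectively closed under the first-order operations. If all definable colorings of the tree of a certain local form have finite trace equivalence, then the chain theory is Turing reducible to the $\mathcal L$-theory of $\mathcal M$. Otherwise true arithmetic reduces to the first-order theory of the tree, and second-order arithmetic to its chain theory. Weak iterations always fall under the first case. So do strong iterations of structures with finitely many 1-types in $\mathcal L$.

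## 1 Introduction

The monadic second-order (MSO) theory of the binary tree is decidable by Rabin's theorem [7], but it does not stay decidable when the equal level relation $E$ is added. Thomas [11] showed that $E$ can be retained if set quantifiers range only over *chains*, that is, subsets of paths. The resulting logic can compare several computation paths step by step.

For computations over infinite data domains, one replaces the two directions of the binary tree by the elements of a structure $\mathcal M$. In the *weak iteration* $\mathcal M^\#$ of Shelah and Stupp [8, 10], the nodes are the words in $M^*$, and the children of each node carry a copy of $\mathcal M$. Muchnik's *strong iteration* $\mathcal M^*$ also has the clone predicate $\{umm \mid u\in M^*, m\in M\}$, by which a node passes its value on to its children. Both constructions preserve decidability of the MSO theory [8, 10, 12]. A subscript $E$ indicates that the equal level relation is present.

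For weak iterations, chain logic is well understood. Kuske and Lohrey [6] reduced the chain theory of $\mathcal M^\#$ to the first-order theory of $\mathcal M$; related fragments are treated in [5]. Bès [1] added $E$, and also allowed the relations of $\mathcal M$ to be applied across a whole level. Spelten, Thomas and Winter [9] proved that the chain theory of $\mathcal M^\#_E$ with a logic $\mathcal L$ on siblings is decidable if the $\mathcal L$-theory of $\mathcal M$ is.

For strong iterations these papers give counterexamples. The first-order theory of $\mathcal M^*$ can be undecidable although that of $\mathcal M$ is decidable [6]. The first-order theory of $\mathcal M^*_E$ is undecidable already for $\mathcal M=(\mathbb N,\mathit{Suc})$ [9].

We locate the boundary between the positive and the negative results. Let $\mathcal M^{(d)}_E$ be the iteration in which each of the last $d$ letters of a node is marked among its children. Thus $\mathcal M^{(0)}_E=\mathcal M^\#_E$ and $\mathcal M^{(1)}_E=\mathcal M^*_E$. For logics $\mathcal L$ with the closure properties listed in Section 2, we prove:

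> The chain theory of $\mathcal M^{(d)}_E$ with $\mathcal L$ on siblings is decidable if and only if the $\mathcal L$-theory of $\mathcal M$ is decidable and $\mathcal M$ is $d$-trace-finite. If $\mathcal M$ is not $d$-trace-finite, this theory is at least as hard as second-order arithmetic.

For $d=1$ the condition is as follows. Color the pairs in $M^2$ definably with finitely many colors, and assign to each element the set of color sequences of the finite walks that start there. Then only finitely many sets may arise, whatever the coloring. For $d=0$ the condition always holds, and we recover the main theorem of [9]. The dichotomy also covers trees that pass on only part of the information about the last $d$ letters.

For $\mathcal L=\mathrm{FO}$, it follows that $\mathcal M^*_E$ has a decidable chain theory when $\mathcal M$ is $(\mathbb Q,<)$, $(\mathbb Z,<)$, $(\mathbb R,+,<)$ or the Euclidean plane. The introduction of [9] words its undecidability result for infinite $\mathcal M$ in general. The theorem proved there concerns $(\mathbb N,\mathit{Suc})$, and these examples show that it does not extend to all infinite structures.

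The decision procedure uses three earlier ideas. Chains are coded by a path and a set of levels, as in [11, 9]. Formulas are reduced to MSO statements about sets of levels in the manner of Feferman and Vaught [3], as in [1]. Finite trace equivalence, and its computation by iterating predecessor operators, come from the work of Henzinger, Majumdar and Raskin [4] on their class STS3.

The new step is the elimination of a path quantifier. It cannot be done letter by letter, because consecutive letters now constrain each other. However, once the quantified path has left all other paths under consideration, it can interact with them only through its sequence of colors. For the converse, we show that infinitely many trace sets yield definable jumps of unbounded length between levels, and that these suffice to code all finite functions.

Section 2 fixes the notation and Section 3 treats traces. Sections 4 and 5 prove the two halves of the dichotomy, and Section 6 applies it to concrete structures.

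## 2 Terminology

Let $\mathcal M=(M,R_1,\dots,R_k)$ be a nonempty relational structure. Operations are represented by their graphs. Unlike [9], we do not assume that any element is definable.

The logic $\mathcal L$ has a decidable syntax and contains first-order logic (FO). It is effectively closed under Boolean connectives, first-order quantifiers, and substitution of variables for free variables. Examples are FO, MSO, weak MSO and transitive closure logic.

On $M^*$ we have the prefix order $\preceq$, the successor relation $S$, and the relation $E$ of equal length. The prefix of length $t$ of a finite or infinite word $u$ is $u|t$. Paths are identified with words $\pi=\pi(0)\pi(1)\cdots\in M^\omega$. *Chain logic* is MSO with set quantifiers restricted to sets linearly ordered by $\preceq$.

The structure $\mathcal M^\#_E$ consists of $(M^*,\preceq,S,E)$ and the relations $R_i^*=\{(um_1,\dots,um_r)\mid u\in M^*,\ R_i(m_1,\dots,m_r)\}$. The structure $\mathcal M^{(d)}_E$ is its expansion by the predicates
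$$C_j=\{umvm\mid u\in M^*,\ m\in M,\ v\in M^{j-1}\},\qquad 1\le j\le d.$$
As in the translation in [9, Section 4], "with $\mathcal L$ on siblings" means that each $\mathcal L$-formula over $\mathcal M$, evaluated in the copy of $\mathcal M$ formed by the children of a node, may be used as an atomic formula. For $\mathcal L=\mathrm{FO}$ this adds no expressive power.

We work with a more general class of trees. Fix $d\ge0$. A *context* is a word in $M^{\le d}$. The context $\langle u\rangle$ of a node $u$ is its suffix of length $\min(d,|u|)$. Note that $\langle\langle u\rangle v\rangle=\langle uv\rangle$.

A *local formula* of depth $d$ and arity $r\ge0$ is a tuple $\gamma$ of $\mathcal L$-formulas $\gamma_j(y_1,\dots,y_j,x_1,\dots,x_r)$, one for each $j=0,\dots,d$. For a context $p$, we write $\gamma(p;\bar m)$ if $\mathcal M\models\gamma_{|p|}[p,\bar m]$. The associated tree relation is
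$$\gamma^*=\{(u,um_1,\dots,um_r)\mid \gamma(\langle u\rangle;m_1,\dots,m_r)\}.$$
A *local signature* $\Gamma$ is a decidable set of local formulas of depth $d$. It determines the tree
$$\mathcal M^\Gamma_E=(M^*,\preceq,S,E,(\gamma^*)_{\gamma\in\Gamma}).$$

Let $\Gamma_d$ be the set of all local formulas of depth $d$. Each $R_i^*$ and each $C_j$ is given by a member of $\Gamma_d$. Conversely, if $|u|\ge j$, then the unique child of $u$ in $C_j$ carries the $j$-th last letter of $u$. Hence $\mathcal M^{\Gamma_d}_E$ and $\mathcal M^{(d)}_E$ with $\mathcal L$ on siblings are effectively first-order interdefinable.

Let $\widehat\Gamma$ be the closure of $\Gamma\cup\{x_1=x_2\}$ under the following operations:

- Boolean connectives and quantification of the variables $x_i$;
- renaming and identifying these variables, and adding dummy ones;
- the *shift*, which turns a formula $\gamma$ of arity 0 into the formula $\gamma^+$ of arity 1 with $\gamma^+(p;m)\Leftrightarrow\gamma(\langle pm\rangle)$.

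All these operations effectively yield local formulas of depth $d$. In particular, $\widehat{\Gamma_d}=\Gamma_d$.

**Lemma 1.** *For each $\gamma\in\widehat\Gamma$, the relation $\gamma^*$ is first-order definable in $\mathcal M^\Gamma_E$.*

*Proof.* Use induction on $\gamma$, with all variables $x_i$ relativized to the children of $u$. For the shift, $(\gamma^+)^*(u,v)$ is equivalent to $S(u,v)\wedge\gamma^*(v)$. ∎

## 3 Traces

A *$\Gamma$-coloring* is given by finitely many formulas $\varphi_1,\dots,\varphi_\ell\in\widehat\Gamma$ of arity 1. It maps a context $p$ and a letter $m$ to the vector $c(p,m)\in A=\{0,1\}^\ell$ of truth values of the $\varphi_i(p;m)$.

The *trace* from $p$ of a finite or infinite word $m_0m_1\cdots$ is
$$c(p,m_0)\ \ c(\langle pm_0\rangle,m_1)\ \ c(\langle pm_0m_1\rangle,m_2)\ \cdots.$$
Let $\mathrm{Tr}(p)\subseteq A^*$ and $\mathrm{Tr}^\omega(p)\subseteq A^\omega$ be the sets of finite and of infinite traces from $p$. Two contexts $p,q$ are *equivalent* if $\mathrm{Tr}(p)=\mathrm{Tr}(q)$. The equivalence classes are called *trace classes*.

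We call $\Gamma$ *trace-finite* over $\mathcal M$ if every $\Gamma$-coloring has finitely many trace classes. Their number may depend on the coloring. We call $\mathcal M$ *$d$-trace-finite* (for $\mathcal L$) if $\Gamma_d$ is trace-finite over $\mathcal M$.

In an infinitely branching tree, the finite traces do not in general determine the infinite ones. With finitely many classes, the usual proof of König's Lemma applies.

**Lemma 2.** *Suppose that $c$ has finitely many trace classes. Then $\alpha\in\mathrm{Tr}^\omega(p)$ if and only if all finite prefixes of $\alpha$ belong to $\mathrm{Tr}(p)$.*

*Proof.* The forward implication is clear. Suppose that all prefixes of $\alpha=a\alpha'$ belong to $\mathrm{Tr}(p)$. For each $n$, choose $m_n$ with $c(p,m_n)=a$ and $\alpha'|n\in\mathrm{Tr}(\langle pm_n\rangle)$. One set occurs infinitely often among the sets $\mathrm{Tr}(\langle pm_n\rangle)$. It is prefix-closed, so it contains all prefixes of $\alpha'$.

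Thus there is a letter $m$ such that $c(p,m)=a$ and the hypothesis holds again for $\langle pm\rangle$ and $\alpha'$. Repeating this choice gives an infinite word with trace $\alpha$. ∎

The next lemma is the saturation procedure of [4], adapted to our setting.

**Lemma 3.** *Given a $\Gamma$-coloring with finitely many trace classes, and an oracle for the $\mathcal L$-theory of $\mathcal M$, one can compute a list of the classes. For each class $\kappa$, the list contains a formula $\chi_\kappa\in\widehat\Gamma$ of arity 0 defining $\kappa$, and a finite automaton for the trace set $K_\kappa$ of its members.*

*Proof.* For $w\in A^*$ let $X_w=\{p\mid w\in\mathrm{Tr}(p)\}$. Then $X_\varepsilon=M^{\le d}$ and $X_{aw}=\mathrm{Pre}_a(X_w)$, where
$$\mathrm{Pre}_a(X)=\{p\mid \exists m\,(c(p,m)=a\wedge\langle pm\rangle\in X)\}.$$
Using the shift, a definition of $X$ in $\widehat\Gamma$ effectively yields one of $\mathrm{Pre}_a(X)$. The oracle decides inclusion between sets defined in this way, since inclusion is expressed by $d+1$ sentences of $\mathcal L$.

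Start with $X_\varepsilon$ and apply the operators $\mathrm{Pre}_a$ until no new set appears. This terminates, because every $X_w$ is a union of trace classes. We obtain the finite family $\mathcal X=\{X_w\mid w\in A^*\}$, together with the action of each $\mathrm{Pre}_a$ on it. These data form a finite automaton that computes $X_w$ by reading $w$ from right to left.

Two contexts are equivalent exactly when they lie in the same members of $\mathcal X$. So the trace classes are the atoms of the Boolean algebra generated by $\mathcal X$, and we can compute formulas for them. Finally, $K_\kappa=\{w\mid\kappa\subseteq X_w\}$ is accepted by the reversal of the automaton above, with suitable initial states. ∎

## 4 Trace-Finite Tree Iterations

We first pass to an auxiliary logic with variables for levels, sets of levels and paths. An *observation* is an expression
$$O=[\gamma](\pi_1,\dots,\pi_r),$$
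where $\gamma\in\widehat\Gamma$ has arity $r\ge1$ and the $\pi_i$ are path variables, not necessarily distinct. It denotes the set of levels $t$ such that
$$\pi_1|t=\dots=\pi_r|t\quad\text{and}\quad\gamma(\langle\pi_1|t\rangle;\pi_1(t),\dots,\pi_r(t)).$$
Whether $t\in O$ depends only on the prefixes of length $t+1$ of the paths. Also, $t\in[\mathrm{true}](\pi,\pi')$ says that $\pi|t=\pi'|t$.

*Path formulas* are obtained from MSO over $(\mathbb N,<)$ by adding the atomic formulas $t\in O$ and quantifiers over $M^\omega$. A path formula without path quantifiers is *flat*.

**Lemma 4.** *Every chain logic sentence over $\mathcal M^\Gamma_E$ can be translated effectively into an equivalent path sentence.*

*Proof.* Let $(\pi,t)$ represent the node $\pi|t$, and let $(\pi,Z)$ with $Z\subseteq\mathbb N$ represent the chain $\{\pi|t\mid t\in Z\}$. Every node and every chain has a representative, so it suffices to translate the atomic formulas.

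- $(\pi,t)\preceq(\pi',t')$ becomes $t\le t'\wedge\pi|t=\pi'|t$. Equality and $S$ are definable from $\preceq$.
- $E((\pi,t),(\pi',t'))$ becomes $t=t'$.
- $(\pi,t)\in(\pi',Z)$ becomes $t\in Z\wedge\pi|t=\pi'|t$.
- $\gamma^*((\pi_0,t_0),\dots,(\pi_r,t_r))$ becomes $\bigwedge_{i=1}^r t_i=t_0+1\ \wedge\ t_0\in[\gamma'](\pi_0,\dots,\pi_r)$, where $\gamma'$ is $\gamma$ with a dummy first variable. ∎

**Lemma 5.** *Let $\Gamma$ be trace-finite over $\mathcal M$. Given a flat formula $\psi$ and an oracle for the $\mathcal L$-theory of $\mathcal M$, one can compute a flat formula that is equivalent to $\exists\pi\,\psi$ and has no additional free variables.*

*Proof.* Let $\pi_1,\dots,\pi_n$ be the other path variables of $\psi$, and let $O_1,\dots,O_k$ be the observations in $\psi$ that mention $\pi$. Replace these by fresh set variables $W_1,\dots,W_k$, obtaining $\psi_0$. Then $\exists\pi\,\psi$ is equivalent to
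$$\exists\bar W\Big(\psi_0\wedge\exists\pi\bigwedge_{h=1}^k W_h=O_h\Big).$$
It is therefore enough to express by a flat formula that some path *realizes* $\bar W$, meaning that it satisfies $W_h=O_h$ for all $h$.

Call $h$ *private* if $\pi$ is the only path variable in $O_h$. After identifying variables, the formulas of the private observations have arity 1. They form a $\Gamma$-coloring $c$, to which we apply Lemma 3.

The sets $W_h$ with private $h$ describe a word $w\in A^\omega$: the letter $w(t)$ records which of them contain $t$. For each trace class $\kappa$, the automaton for $K_\kappa$ yields an MSO formula $\mathrm{Tail}_\kappa(s,\bar W)$ saying that all finite prefixes of $w(s)w(s+1)\cdots$ belong to $K_\kappa$. By Lemma 2, for **every** $p\in\kappa$,
$$\mathrm{Tail}_\kappa(s,\bar W)\iff w(s)w(s+1)\cdots\in\mathrm{Tr}^\omega(p).\tag{1}$$

If $n=0$, the required formula is $\mathrm{Tail}_\kappa(0,\bar W)$, where $\kappa$ is the class of the empty context. The oracle identifies this class.

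Now let $n\ge1$, and let $O_h^j$ be $O_h$ with $\pi_j$ substituted for $\pi$. The flat formula $\bigvee_j\bigwedge_h W_h=O_h^j$ says that one of $\pi_1,\dots,\pi_n$ realizes $\bar W$. It remains to treat paths different from all of these.

Such a path has a last node in common with the $\pi_i$. We describe its step from that node by a local formula. Let $\emptyset\ne B\subseteq\{1,\dots,n\}$. If $O_h$ mentions some $\pi_i$ with $i\notin B$, let $\theta_h^B$ be false. Otherwise let $\theta_h^B$ be the local formula of $O_h$, with $x$ in the places of $\pi$ and $x_i$ in the places of $\pi_i$. For $H\subseteq\{1,\dots,k\}$ and a trace class $\kappa$, put
$$\eta_{B,H,\kappa}\big((x_i)_{i\in B}\big)=\exists x\Big(\bigwedge_{i\in B}x\ne x_i\ \wedge\ \chi_\kappa^+(x)\ \wedge\bigwedge_{h\in H}\theta_h^B\ \wedge\bigwedge_{h\notin H}\neg\theta_h^B\Big).$$
This formula belongs to $\widehat\Gamma$.

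We claim that a path outside $\{\pi_1,\dots,\pi_n\}$ realizes $\bar W$ if and only if there are $B,H,\kappa$ and a level $s$ such that the following hold, with $j=\min B$:

- **(a)** $B=\{i\mid\pi_i|s=\pi_j|s\}$.
- **(b)** For all $t<s$ and all $h$, we have $t\in W_h\Leftrightarrow t\in O_h^j$.
- **(c)** $H=\{h\mid s\in W_h\}$ and $s\in[\eta_{B,H,\kappa}]((\pi_i)_{i\in B})$.
- **(d)** No $t>s$ belongs to a set $W_h$ with non-private $h$, and $\mathrm{Tail}_\kappa(s+1,\bar W)$ holds.

There are finitely many triples $(B,H,\kappa)$, so this condition is flat. The claim thus completes the proof.

Suppose that $\pi\notin\{\pi_1,\dots,\pi_n\}$ realizes $\bar W$. There is a largest $s$ such that $\pi|s=\pi_i|s$ for some $i$. Let $B$ be the set of these $i$, let $H=\{h\mid s\in W_h\}$, and let $\kappa$ be the class of $\langle\pi|(s+1)\rangle$. Then (a) holds. Condition (b) holds because $\pi|(t+1)=\pi_j|(t+1)$ for $t<s$. By maximality of $s$, the letter $\pi(s)$ differs from all $\pi_i(s)$ with $i\in B$, and so it witnesses the quantifier in (c). For $t>s$, the node $\pi|t$ lies on none of the $\pi_i$, so $t$ belongs to no non-private $O_h$. Together with (1), this gives (d).

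Conversely, assume (a)–(d). Put $u=\pi_j|s$, and let $m$ witness the quantifier in (c). Then $\langle um\rangle\in\kappa$. By (d) and (1), some $\rho\in M^\omega$ has the trace $w(s+1)w(s+2)\cdots$ from $\langle um\rangle$. Let $\pi=um\rho$.

The node $um$ lies on no $\pi_i$. For $i\notin B$ this follows from (a), and for $i\in B$ from $m\ne\pi_i(s)$. The sets $W_h$ and $O_h$ agree on levels $t<s$ by (b), and on level $s$ by (a) and (c). On levels $t>s$ they agree by the choice of $\rho$ if $h$ is private, and both are empty there otherwise. Hence $\pi$ realizes $\bar W$. ∎

**Theorem 6.** *If $\Gamma$ is trace-finite over $\mathcal M$, then the chain theory of $\mathcal M^\Gamma_E$ is Turing reducible to the $\mathcal L$-theory of $\mathcal M$.*

*Proof.* Translate the given sentence by Lemma 4. Remove its path quantifiers by Lemma 5, starting with the innermost ones. The result has no path variables, and hence no observations. It is an MSO sentence over $(\mathbb N,<)$, and the truth of such sentences is decidable by Büchi's theorem [2]. ∎

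The algorithm needs no bound on the number of trace classes. Trace-finiteness guarantees that each call to Lemma 3 terminates.

## 5 Undecidability Results

For the next three lemmas, fix a $\Gamma$-coloring $c$ with infinitely many trace classes. "Definable" means first-order definable in $\mathcal M^\Gamma_E$ without parameters. We represent levels by nodes modulo $E$. The order on levels and the map $(x,t)\mapsto x|t$ are definable.

For $|p|<d$ we have
$$\mathrm{Tr}(p)=\{\varepsilon\}\cup\bigcup_{m\in M}c(p,m)\,\mathrm{Tr}(pm).$$
So if the contexts of length $j+1$ have finitely many trace sets, then so do those of length $j$. It follows that $M^d$ meets infinitely many classes. In particular, $d\ge1$.

For inequivalent contexts $p,q$, let $\delta(p,q)$ be the least length of a word in exactly one of $\mathrm{Tr}(p)$ and $\mathrm{Tr}(q)$. For equivalent contexts, $\delta(p,q)$ is undefined. Since each $A^{\le n}$ has only finitely many subsets, the set
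$$D=\{\delta(p,q)\mid p,q\in M^d\text{ inequivalent}\}$$
is infinite. We use no other property of $D$.

Two nodes $x,y$ on the same level determine a partial function on levels:
$$f_{x,y}(t)=t+\delta(\langle x|t\rangle,\langle y|t\rangle)\qquad(t\le|x|).$$

**Lemma 7.** *The relation $f_{x,y}(t)=t'$ is definable.*

*Proof.* Give the node $um$ the color $c(\langle u\rangle,m)$. By Lemma 1, each color class is definable.

Let $u,v$ be nodes on level $t$, and let $t'\ge t$. For descendants $u'$ of $u$ and $v'$ of $v$ on level $t'$, we can express that they *match*, meaning that $u'|s$ and $v'|s$ have the same color whenever $t<s\le t'$. The sets $\mathrm{Tr}(\langle u\rangle)$ and $\mathrm{Tr}(\langle v\rangle)$ differ on a word of length $t'-t$ exactly when one of $u,v$ has a descendant on level $t'$ that matches no descendant of the other. For $u=x|t$ and $v=y|t$, the least such $t'$ is $f_{x,y}(t)$. ∎

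Contexts on nearby levels overlap, so we cannot choose all values of $f_{x,y}$ independently. We therefore work on the levels in
$$U=\{2d,4d,6d,\dots\}.$$

**Lemma 8.** *The set $U$ is definable.*

*Proof.* Let $F(x,y)$ be the set of all $t\in\operatorname{dom}f_{x,y}$ such that none of $t+1,\dots,t+d$ is in $\operatorname{dom}f_{x,y}$. Membership in $F(x,y)$ is definable by Lemma 7.

Choose inequivalent $p,q\in M^d$ whose common suffix is as long as possible. For every nonempty word $v$, the contexts $\langle pv\rangle$ and $\langle qv\rangle$ have a longer common suffix, so they are equivalent.

Take $x=(pp)^n$ and $y=(pq)^n$. The domain of $f_{x,y}$ contains $2d,4d,\dots,2dn$. It contains no $t\le d$ and no $t>2dn$. By the choice of $p$ and $q$, it also avoids the intervals $(2dk,2dk+d]$ for $1\le k<n$. Every remaining element of the domain thus lies in an interval $(2dk-d,2dk)$ with $1\le k\le n$. Hence
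$$F(x,y)=\{2d,4d,\dots,2dn\}.$$

Now consider the following condition on $t$: there are $x,y$ such that $t\in F(x,y)$, and each $s\in F(x,y)$ satisfies $s=2d$ or $s-2d\in F(x,y)$. The construction shows that every $t\in U$ satisfies it. Conversely, it implies $t\in U$, by repeated subtraction of $2d$. ∎

**Lemma 9.** *There is a first-order formula $R(s,t;x,y,x',y')$ such that the graph of each finite partial function $h:U\to U$ is defined by $R$ for some choice of the nodes $x,y,x',y'$.*

*Proof.* Let $f$ and $g$ be the restrictions of $f_{x,y}$ and $f_{x',y'}$ to $U$. The formula $R$ says that $f(s)$ and $g(t)$ are defined, and that $g(t)$ is the least value of $g$ above $f(s)$. It is first-order by Lemmas 7 and 8.

Every finite partial function $f:U\to\mathbb N$ with $f(t)-t\in D$ throughout its domain arises from some $x,y$. To see this, choose $n$ with $\operatorname{dom}f\subseteq\{2d,\dots,2dn\}$. For $1\le k\le n$, choose $p_k,q_k\in M^d$ with $\delta(p_k,q_k)=f(2dk)-2dk$ if $f(2dk)$ is defined, and with $p_k=q_k$ otherwise. Then take
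$$x=p_1p_1p_2p_2\cdots p_np_n,\qquad y=q_1q_1q_2q_2\cdots q_nq_n.$$
The same applies to $g$.

Let $t_1,\dots,t_\ell$ be the distinct values of $h$. For $i=1,\dots,\ell$ in turn, first choose $f(s)\in s+D$ for each $s\in h^{-1}(t_i)$, and then choose $g(t_i)\in t_i+D$. Since $D$ is infinite, each value can be chosen larger than all previous ones. Leave $f$ and $g$ undefined elsewhere. Then $g$ is injective, and its least value above $f(s)$ is $g(h(s))$. So $R$ defines the graph of $h$. ∎

**Theorem 10.** *If $\Gamma$ is not trace-finite over $\mathcal M$, then $(\mathbb N,+,\cdot)$ is first-order interpretable in $\mathcal M^\Gamma_E$ without parameters. Moreover, the full second-order theory of $(\mathbb N,+,\cdot)$ is many-one reducible to the chain theory of $\mathcal M^\Gamma_E$.*

*Proof.* Identify $(U,<)$ with $(\mathbb N,<)$. Zero and successor are then definable. We have $a+b=e$ if and only if, for some $x,y,x',y'$, the formula $R$ defines the graph of a partial function $h$ that is defined on $0,\dots,b$ and satisfies
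$$h(0)=a,\qquad h(i+1)=h(i)+1\ \ (i<b),\qquad h(b)=e.$$
The forward direction holds by Lemma 9, and the backward direction by induction on $i$. Multiplication is defined in the same way, using $h(0)=0$ and $h(i+1)=h(i)+a$.

Every subset of $U$ is the set of levels of some chain. So we can translate set quantifiers by chain quantifiers, reading $t\in X$ as "the chain $X$ has a node on level $t$". Quantifiers over relations reduce to set quantifiers by a definable pairing function. ∎

Combining the two halves gives the announced characterization.

**Theorem 11.** *For every structure $\mathcal M$ and logic $\mathcal L$ as in Section 2, and every $d\ge0$, the following are equivalent:*

1. *The chain theory of $\mathcal M^{(d)}_E$ with $\mathcal L$ on siblings is decidable.*
2. *The first-order theory of $\mathcal M^{(d)}_E$ with $\mathcal L$ on siblings is decidable.*
3. *The $\mathcal L$-theory of $\mathcal M$ is decidable, and $\mathcal M$ is $d$-trace-finite.*

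*If $\mathcal M$ is not $d$-trace-finite, then true arithmetic reduces to the theory in (2), and second-order arithmetic to the theory in (1).*

*Proof.* Clearly (1) implies (2). Theorem 6 for $\Gamma_d$ shows that (3) implies (1), and Theorem 10 gives the last assertion. Under (2), that assertion forces $\mathcal M$ to be $d$-trace-finite, and we can decide an $\mathcal L$-sentence by evaluating it on the children of the root. ∎

For $d=0$ there is only one context, so every structure is 0-trace-finite. In this case the implication from (3) to (1) is the main theorem of [9].

## 6 Applications

### 6.1 Classical structures

The *$\mathcal L$-type* of a tuple is the set of parameter-free $\mathcal L$-formulas that it satisfies.

**Corollary 12.** *If the $\mathcal L$-theory of $\mathcal M$ is decidable and the $d$-tuples of $\mathcal M$ have finitely many $\mathcal L$-types, then the chain theory of $\mathcal M^{(d)}_E$ with $\mathcal L$ on siblings is decidable.*

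*Proof.* Each set $X_w$ from the proof of Lemma 3 is defined by a local formula. So $\mathrm{Tr}(p)$ depends only on the length and type of $p$. Shorter tuples also have finitely many types, and hence $\mathcal M$ is $d$-trace-finite. ∎

From now on let $\mathcal L=\mathrm{FO}$. The corollary applies, for all $d$, to every $\omega$-categorical structure with a decidable theory, such as $(\mathbb Q,<)$ or the random graph. For $d\le2$ it applies to the Euclidean plane with betweenness and equidistance, whose automorphism group has two orbits on pairs.

For $d=1$ it applies to $(\mathbb Z,<)$ and to the grid $\mathbb Z^2$ with its two successor relations, since their automorphism groups are transitive. The grid has an undecidable MSO theory, so Muchnik's theorem does not give this result even without $E$.

In several classes of structures, Theorem 11 becomes an explicit classification.

**Corollary 13.** *In each of the following cases, the chain theory of $\mathcal M^*_E$ is decidable if the stated condition holds, and is at least as hard as second-order arithmetic otherwise.*

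1. *$\mathcal M$ is a torsion-free abelian group, with or without a compatible linear order. The condition is that it is divisible.*
2. *$\mathcal M$ is a Boolean algebra. The condition is that it has finitely many atoms.*
3. *$\mathcal M=(\mathbb Z,\mathit{Suc},P)$ with $P\subseteq\mathbb Z$. The condition is that $P$ is periodic.*

*Proof.* Under the stated conditions, the theory is decidable and there are finitely many 1-types, so Corollary 12 applies. In (1) this follows from the classical quantifier elimination for divisible torsion-free and divisible ordered abelian groups. In (2), the algebra is finite or is the product of a finite and an atomless algebra. In (3), the structure is definable in $(\mathbb Z,+,<)$ and has finitely many orbits.

For the converses we use the following test. Suppose that a definable directed graph on $M$ has, for every $n$, a vertex whose longest outgoing walk has exactly $n$ steps. Color pairs by the edge relation. These vertices then have distinct trace sets, so $\mathcal M$ is not 1-trace-finite.

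In (1), let $g$ be an element that is not divisible by $\ell\ge2$, and take the edges $p\to m$ with $\ell m=p$. By torsion-freeness, the longest walk from $\ell^ng$ has $n$ steps. In (2), let an edge remove one atom, and start from a join of $n$ atoms.

In (3), color $(p,m)$ by the truth values of $m=p+1$, $m=p-1$ and $P(m)$. Then $\mathrm{Tr}(p)$ determines the translate $P-p$. These translates are pairwise distinct if $P$ is not periodic. ∎

The same test, with the edges $p\to p-1$ for $p\ne0$, applies to $(\mathbb N,\mathit{Suc})$, to $(\mathbb R,+,<,1)$ and to the real field. The tree $(\mathbb N,\mathit{Suc})^*_E$ is a computable structure, so reductions in the opposite direction also exist. Its first-order theory, shown undecidable in [9], is therefore many-one equivalent to true arithmetic, and its chain theory to second-order arithmetic.

The depth matters as well. By Corollary 13, the ordered group $(\mathbb R,+,<)$ gives a decidable theory for $d=1$. For $d=2$, use the coloring $y_2\ne0\wedge x+y_1=y_2+y_2$. From the context $(n+1,n)$, this formula can stay true for exactly $n$ steps. So the structure is not 2-trace-finite.

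### 6.2 Trace-finiteness with infinitely many types

The criterion in Theorem 11 cannot be replaced by finiteness of the number of types, nor by finiteness of the number of bisimulation classes of definable graphs.

**Proposition 14.** *There is a directed graph $\mathcal G$ with one unary predicate that has a decidable first-order theory and is $d$-trace-finite for FO and all $d$, but has infinitely many 1-types and infinitely many bisimulation classes.*

*Proof.* The vertex set is a countable disjoint union $V_0\cup V_1$, and the predicate is $V_0$. Each vertex $v$ has a rank $\mathrm{rk}(v)\in\mathbb N$, which is not part of the signature. For $a\in V_0$ and $b\in V_1$, an edge $a\to b$ is *permitted* if $\mathrm{rk}(a)\le\mathrm{rk}(b)$, and an edge $b\to a$ is permitted if $\mathrm{rk}(a)<\mathrm{rk}(b)$. No other edges are permitted.

We build $\mathcal G$ by adding vertices one at a time, using only permitted edges, so that the following extension property holds. For each finite set of vertices, each side, each rank, and each choice of permitted edges to and from that set, some vertex outside the set realizes exactly this choice.

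A vertex in $V_1$ then has rank at most $n$ exactly when all its successors have rank less than $n$. A vertex in $V_0$ has rank at most $n$ exactly when some successor has rank at most $n$. By induction, each rank is definable in modal logic. So there are infinitely many types and bisimulation classes.

The *$N$-description* of a tuple consists of its quantifier-free type and the numbers $\min(\mathrm{rk}(v),N)$ for its entries $v$. We claim:

> $(*)$ If $\bar u$ and $\bar u'$ have the same $(N+1)$-description, then for every finite tuple $\bar v$ there is a tuple $\bar v'$ such that $\bar u\bar v$ and $\bar u'\bar v'$ have the same $N$-description.

Choose a number $N'$ above $N$ and above all ranks in $\bar u'$. Give each entry of $\bar u$ the rank of its counterpart in $\bar u'$. Call the other vertices in $\bar v$ *new*. A new vertex of rank below $N$ keeps its rank. Any other new vertex receives rank $N$ if it is in $V_0$, and rank $N'$ if it is in $V_1$.

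Consider an edge, in either direction, between $a\in V_0$ and $b\in V_1$, where at least one of the two is new. We check that it remains permitted; the cases refer to the original ranks.

- If $\mathrm{rk}(b)<N$, both ranks are unchanged.
- If $\mathrm{rk}(a)<N\le\mathrm{rk}(b)$, these inequalities are preserved.
- If both ranks are at least $N$ and $b$ is new, then $b$ receives a larger rank than $a$.
- If both ranks are at least $N$ and only $a$ is new, then $a$ receives rank $N$ and $b$ receives a rank of at least $N$. For an edge $b\to a$ we had $\mathrm{rk}(b)\ge N+1$, and this is preserved.

The extension property now provides $\bar v'$, one vertex at a time. This proves $(*)$.

By $(*)$ and induction, the truth of a formula of quantifier rank at most $N$ depends only on the $N$-description of its arguments. A candidate $N$-description is realized exactly when its edges are permitted after the value $N$ is replaced by $N+1$ on $V_1$. We can therefore evaluate formulas recursively on descriptions, searching through finitely many realized extensions at each quantifier. So the theory is decidable.

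Finally, take a coloring whose formulas have quantifier rank at most $N$. Applying $(*)$ to a whole finite continuation $\bar v$ shows that contexts with the same $(N+1)$-description have the same traces. For fixed $d$ there are finitely many such descriptions. ∎

## 7 Conclusion

For tree iterations with the equal level relation and sibling relations of bounded depth, trace-finiteness separates two cases. When it holds, the chain theory is no harder than the theory of the underlying structure. When it fails, first-order logic already interprets arithmetic. The decidability theorem of [9] for weak iterations and its counterexample for strong iterations are instances of these two cases.

Our elimination argument requires that relations of $\mathcal M$ are applied only to siblings and their common ancestors. It does not cover the level-wide relations of Bès [1], through which paths can still be compared letter by letter after they have separated. A criterion covering both kinds of relations remains to be found. It would also be interesting to describe trace-finiteness explicitly for further classes, such as linear orders or graphs of bounded degree.

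## References

1. A. Bès. An application of the Feferman–Vaught theorem to automata and logics for words over an infinite alphabet. *Logical Methods in Computer Science* 4(1:8), 2008.
2. J. R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*, Stanford University Press, 1962, 1–11.
3. S. Feferman and R. L. Vaught. The first order properties of products of algebraic systems. *Fundamenta Mathematicae* 47 (1959), 57–103.
4. T. A. Henzinger, R. Majumdar and J.-F. Raskin. A classification of symbolic transition systems. *ACM Transactions on Computational Logic* 6(1) (2005), 1–32.
5. D. Kuske. Compatibility of Shelah and Stupp's and Muchnik's iteration with fragments of monadic second order logic. *STACS 2008*. arXiv:0802.2862.
6. D. Kuske and M. Lohrey. Monadic chain logic over iterations and applications to pushdown systems. *LICS 2006*.
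7. M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Transactions of the AMS* 141 (1969), 1–35.
8. S. Shelah. The monadic theory of order. *Annals of Mathematics* 102 (1975), 379–419.
9. A. Spelten, W. Thomas and S. Winter. Trees over infinite structures and path logics with synchronization. *INFINITY 2011*. arXiv:1111.3107.
10. J. Stupp. The lattice-model is recursive in the original model. Manuscript, The Hebrew University, Jerusalem, 1975.
11. W. Thomas. Infinite trees and automaton-definable relations over ω-words. *Theoretical Computer Science* 103 (1992), 143–159.
12. I. Walukiewicz. Monadic second-order logic on tree-like structures. *Theoretical Computer Science* 275 (2002), 311–346.
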